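\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\bA{{\bf A}}
\def\bB{{\bf B}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cF{{\mathcal F}}
\def\cS{{\mathcal S}}

\begin{document}
\title{On the fluid stability of ergodic iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider iterated random functions driven by a stationary and ergodic sequence, such that the size of the state grows in one step by at most an integrable amount. We prove that the fluid limits drain almost surely if and only if the size is dominated by a constant multiple of a stable Lindley process. No contraction, monotonicity or mixing is assumed. If, moreover, there are finitely many states of bounded size, then every trajectory enters a finite stationary attractor.

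The main application extends Dai's stability theorem from i.i.d.\ inputs to stationary and ergodic inputs with finite means. A non-idling, head-of-the-line multiclass queueing network with a stable fluid model has tight queue lengths. If the interarrival time is unbounded given the past, then the network couples with a unique stationary regime from every initial state. Max-weight scheduling and multi-type branching processes are also treated.
\end{abstract}

\section{Introduction}

Let $\{Z_n\}_{-\infty}^{\infty}$ be a stationary and ergodic sequence and let $F$ be a measurable map. The subject of this paper is the recursion
\begin{equation}\label{rec}
X_{n+1}=F(X_n,Z_{n+1}),
\end{equation}
where $X_n$ and $Z_n$ take values in standard Borel spaces. Write $X^{(k)}_n(x)$ for the state at time $n\ge k$ when the iteration starts from $x$ at time $k$, and put $X_n(x)=X_n^{(0)}(x)$. As in Gy\"orfi, Lovas and R\'asonyi \cite{GLR}, we call $X_0^{(-n)}(x)$ the \emph{negative iteration}. The recursion is \emph{strongly stable} if a stationary and ergodic solution almost surely (a.s.) attracts the trajectory of every initial state, even one that depends on the driving sequence.

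For a general ergodic driving sequence, there are two classical ways to control the negative iteration. One is contraction, see Elton \cite{Elt}. The other is monotonicity, see Loynes \cite{Loy} and Baccelli and Foss \cite{BF94}, \cite{BF95}. Once a stationary upper bound is available, the renovating events of Borovkov \cite{Bor} can be used to obtain coupling. Both ways are followed in \cite{GLR}. The Foster--Lyapunov criterion given there needs a monotone map and a drift inequality conditional on the whole past, and the authors point out that the Lindley process is outside the scope of their arguments.

For Markov chains there is a third way, the fluid limit method of Rybko and Stolyar \cite{RS}, Dai \cite{Dai} and Stolyar \cite{Sto}. It is the standard tool for multiclass queueing networks, which are in general neither monotone nor contractive, and which may be unstable although every server is underloaded. Fluid limits come from the law of large numbers, so they make sense for any ergodic input. However, the step from the fluid limits back to the process rests on Foster's criterion and hence on the Markov property, see Bramson \cite{Bra08} and Foss and Konstantopoulos \cite{FK}. The closest general results we know without the Markov property are those of Chen \cite{Chen} and Gamarnik \cite{Gam}. The former gives rate stability, meaning that the queues grow sublinearly, which does not imply tightness. The latter gives bounded queues for deterministic inputs with bounded bursts.

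We work on the completed canonical space of $\{Z_n\}$, with shift $\theta$, and $\cF_0$ is the $\sigma$-algebra generated by $Z_j$, $j\le0$. For a random variable, function or set $\xi$ we write $\xi_n=\xi\circ\theta^n$. A \emph{size function} is a jointly Borel function $L(x)=L(\omega,x)\in[0,\infty]$ that vanishes at some fixed state $o$ and satisfies
\begin{equation}\label{growth}
L_1(F(x,Z_1))\le L_0(x)+b_1\quad\mbox{for all }x,
\end{equation}
where $b\ge0$ and $\EXP\{b\}<\infty$. Typical choices are $L(x)=|x|$ for queues and $L(x)=\log(1+|x|)$ for maps of linear growth. Random size functions are needed only for networks.

\begin{defin}\label{def1}
The iteration is called fluid stable if, for some $\delta>0$,
\[
\frac1n\sup\{L_n(X_n(x)):\ L_0(x)\le\delta n\}\to0\quad\mbox{a.s.}
\]
It couples in linear time if there are $\delta>0$ and a random state $V^*$ of finite size such that, a.s.,
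\begin{itemize}
\item[(I)] $X_n(V^*)=V^*\circ\theta^n$ for all $n\ge0$,
\item[(II)] for all large $n$, $X_n(x)=X_n(V^*)$ whenever $L_0(x)\le\delta n$.
\end{itemize}
\end{defin}

Coupling in linear time implies strong stability on the states of finite size.

Our aim is to show that the fluid limit method needs only ergodicity, and that it has a converse. Under \eqref{growth}, fluid stability is equivalent to a pathwise Foster condition, to the boundedness of the negative iteration, and to domination by a stable Lindley process (Theorem \ref{main}). The Lindley process is therefore a universal upper bound for this class. Fluid stability together with a coalescence condition is necessary and sufficient for coupling in linear time (Corollary \ref{iff}). For non-idling head-of-the-line networks whose ergodic input has finite means, a stable fluid model gives a stationary bound on the queues in terms of single-server waiting times. If the interarrival time is unbounded given the past, it also gives strong stability (Theorem \ref{net}).

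Section \ref{sec2} contains the general theory. Multiclass networks are studied in Section \ref{sec3}, and max-weight scheduling in Section \ref{sec4}. Section \ref{sec5} deals with a question of \cite{GLR} on multi-type Galton--Watson processes.

\section{Ergodic iterations without contraction or monotonicity}\label{sec2}

Throughout this section a size function is fixed. The suprema and events involving all states that appear below are measurable by the projection theorem. For $\delta>0$, put
\begin{equation}\label{R}
R=\sup\{L_0(X_0^{(-n)}(x)):\ n\ge1,\ L_{-n}(x)\le\delta n\}.
\end{equation}
Thus
\begin{equation}\label{absorb}
L_n(X_n^{(k)}(x))\le R_n\quad\mbox{if } k<n \mbox{ and } L_k(x)\le\delta(n-k).
\end{equation}

\begin{theorem}\label{main}
Let $\{Z_n\}_{-\infty}^{\infty}$ be stationary and ergodic and assume \eqref{growth}. The following are equivalent.
\begin{itemize}
\item[(i)] The iteration is fluid stable.
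\item[(ii)] Almost surely, for every sequence of states $x_i$ with finite sizes $r_i=L_0(x_i)\to\infty$ there is a $t>0$ such that, with $n_i=\lceil tr_i\rceil$,
\[
\liminf_{i\to\infty} L_{n_i}(X_{n_i}(x_i))/r_i<1.
\]
\item[(iii)] There are a constant $\varepsilon>0$ and a finite random variable $K$ such that, a.s., for every $x$ with $K\le L_0(x)<\infty$ there is an $n\ge1$ with
\[
L_n(X_n(x))\le L_0(x)-\varepsilon n.
\]
\item[(iv)] There are a constant $C$ and an integrable random variable $\xi$ with $\EXP\{\xi\}<0$ such that, a.s., for all $n\ge0$ and all $x$ of finite size,
\[
L_n(X_n(x))\le C\,\bigl(1+W_n(L_0(x))\bigr),
\]
where $W_0(w)=w$ and $W_{n+1}(w)=(W_n(w)+\xi_{n+1})^+$.
\item[(v)] For some $\delta>0$, $R<\infty$ a.s.
\end{itemize}
If these hold, then $R_n/|n|\to0$ a.s.\ as $n\to\pm\infty$, for all sufficiently small $\delta$.
\end{theorem}

Notice that (ii) asks only that each fluid limit drop below its initial level at some time. It is an almost sure form of the condition of Stolyar \cite{Sto}. Condition (iii) is a pathwise form of the state-dependent drift criterion, see Meyn and Tweedie \cite{MT}. The variables $K$ and $\xi$ may depend on the future of the driving sequence. The decomposition into blocks in the proof is adapted from the proofs of the subadditive ergodic theorem by Katznelson and Weiss \cite{KW} and Steele \cite{Ste}.

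\begin{proof}[Proof of Theorem \ref{main}.]
For (i)$\Rightarrow$(ii), take $t=1/\delta$.

(ii)$\Rightarrow$(iii). We first make the rate of decrease deterministic. For states of finite size, define
\[
\varrho(x)=\inf_{n\ge1}\frac{L_n(X_n(x))+n}{L_0(x)+n},\qquad
q=\limsup_{L_0(x)\to\infty}\varrho(x),
\]
with $q=0$ if the finite sizes are bounded. We claim that $q<1$ and $q\le q\circ\theta$ a.s. We may suppose that $q>0$. Choose $x_i$ with $r_i=L_0(x_i)\to\infty$ and $\varrho(x_i)\to q$. If $\lambda<1$ is the lower limit in (ii), then
\[
q\le(\lambda+t)/(1+t)<1.
\]
Put $y_i=X_1(x_i)$ and $s_i=L_1(y_i)$. Then $s_i\to\infty$, since otherwise the choice $n=1$ would give $q=0$. By \eqref{growth}, $s_i\le r_i+b_1$. Hence, for $m\ge1$,
\[
\frac{L_{m+1}(X_{m+1}(x_i))+m+1}{r_i+m+1}
\le\Bigl(1+\frac{b_1}{r_i}\Bigr)\frac{L_{m+1}(X^{(1)}_{m+1}(y_i))+m}{s_i+m}+\frac1{r_i}.
\]
Taking the infimum over $m$ and letting $i\to\infty$ proves the claim.

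Since $q$ and $q\circ\theta$ have the same law, they are a.s.\ equal. By ergodicity, $q$ is a constant smaller than $1$. Choose $\varepsilon>0$ with $q<1-\varepsilon$. For each $x$ of sufficiently large finite size there is then an $n$ with
\[
L_n(X_n(x))+n\le(1-\varepsilon)(L_0(x)+n),
\]
and this implies (iii).

(iii)$\Rightarrow$(iv). Put $c=\varepsilon/2$ and let $a>0$. Call the $j$-th step \emph{bad} if $K_{j-1}>a$ or $b_j>a$, and \emph{good} otherwise. Define
\[
\xi_j=\begin{cases} b_j&\mbox{if the $j$-th step is bad},\\ -c&\mbox{if it is good}.\end{cases}
\]
By dominated convergence, $\EXP\{\xi\}\to-c$ as $a\to\infty$. Fix $a$ such that $\EXP\{\xi\}<0$. We argue on the event of probability one on which all time shifts of \eqref{growth} and (iii) hold.

Fix $x$ of finite size, and put $\ell_n=L_n(X_n(x))$ and $U_n=2a+W_n(\ell_0)$. Then
\begin{equation}\label{U}
U_j\ge U_{j-1}+\xi_j\ge U_{j-1}-c.
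\end{equation}
By \eqref{growth} and \eqref{U}, the difference $\ell_j-U_j$ does not increase in a bad step, and it increases by at most $a+c$ in a good step.

We mark an increasing sequence of times $t$ at which $\ell_t\le U_t$. The first is $0$. After a marked time $t$, the next one is chosen as follows.
\begin{itemize}
\item If step $t+1$ is bad, mark $t+1$. The inequality is preserved.
\item If step $t+1$ is good and $\ell_t<a$, mark $t+1$. Then $\ell_{t+1}\le2a\le U_{t+1}$.
\item If step $t+1$ is good and $\ell_t\ge a$, then $\ell_t\ge K_t$. By (iii) there is an $m\ge1$ with $\ell_{t+m}\le\ell_t-2cm$. Mark $t+m$. By \eqref{U}, $\ell_{t+m}\le U_{t+m}$. Also $2cm\le\ell_t$, because sizes are non-negative.
\end{itemize}
Now let $n\ge0$ be arbitrary and let $t\le n$ be the last marked time. If $t<n$, then the third case occurred at $t$, with $m>n-t$. Therefore, in every case,
\[
2c(n-t)\le\ell_t\le U_t\le U_n+c(n-t),
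\]
so that $n-t\le U_n/c$. Consequently,
\[
\ell_n\le U_n+(a+c)(n-t)\le(2+a/c)U_n,
\]
which proves (iv).

(iv)$\Rightarrow$(v). Let $0<\delta<-\EXP\{\xi\}$. Let $S_n$ be the two-sided partial sums of $\xi_j+\delta$, so $S_n=\mu n+o(|n|)$ a.s.\ with $\mu<0$. The Lindley process started from $w\le\delta n$ at time $-n$ has, at time $0$, the value
\[
\max\Bigl\{w+\sum_{j=-n+1}^0\xi_j,\ \max_{-n<m\le0}\sum_{j=m+1}^0\xi_j\Bigr\}\le\sup_{m\le0}(S_0-S_m).
\]
Hence $R_n\le C(1+\sup_{m\le n}(S_n-S_m))$ for all $n\in\Z$. For $0<\eta<|\mu|$ there is a finite random $\Delta$ with $|S_j-\mu j|\le\eta|j|+\Delta$ for all $j$. For $m\le n$ we have $|m|\le|n|+(n-m)$, and thus $S_n-S_m\le2\eta|n|+2\Delta$. This proves (v), and also the last assertion of the theorem.

(v)$\Rightarrow$(i). Choose $a$ with $\PROB\{R\le a\}>0$ and let $0<\eta<1/2$. By Birkhoff's theorem, for all large $n$ there is an $m\in[(1-\eta)n,n]$ with $R_m\le a$. If $L_0(x)\le\delta n/2$, then \eqref{absorb} and \eqref{growth} give
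\[
L_n(X_n(x))\le a+\sum_{(1-\eta)n<j\le n}b_j=\eta n\,\EXP\{b\}+o(n).
\]
Since $\eta$ is arbitrary, (i) follows.
\end{proof}

Next we pass from bounds to stationary solutions. For a fluid stable iteration, fix $\delta$ such that $R<\infty$ and $R_n=o(|n|)$, and put
\[
\cB=\{x:\ L_0(x)\le R\}.
\]
This set contains $o$. If $L_0$ is $\cF_0$-measurable, then so is $R$. Let $\kappa$ be the least integer such that, for some $m\ge0$, the image $X_m(\cB)$ has at most $\kappa$ points with positive probability. Put $\kappa=\infty$ if there is no such integer. Clearly, $\kappa<\infty$ if all the balls $\{x:L_0(x)\le r\}$ are finite.

\begin{theorem}\label{attr}
Suppose that the iteration is fluid stable and $\kappa<\infty$. Then there is a random set $\cA$ of $\kappa$ states of finite size such that $F(\cdot,Z_1)$ maps $\cA_0$ bijectively onto $\cA_1$ and, a.s., for all large $n$,
\begin{align}
X_0^{(-n)}(x)\in\cA_0&\quad\mbox{whenever }L_{-n}(x)\le\delta n/2,\label{back}\\
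X_n(x)\in\cA_n&\quad\mbox{whenever }L_0(x)\le\delta n/2.\label{forw}
\end{align}
\end{theorem}

Related finite sets were used to solve non-monotone recursions by Lisek \cite{Lis} and Moyal \cite{Moy}. Here the bound needed for such a construction is supplied by Theorem \ref{main}.

\begin{proof}
Put $\cD(n)=X_0^{(-n)}(\cB_{-n})$. For fixed $n$ and all large $n'$ we have $R_{-n'}\le\delta(n'-n)$, so $\cD(n')\subset\cD(n)$ by \eqref{absorb}. By ergodicity and the definition of $\kappa$, a.s.\ some $\cD(n)$ has at most $\kappa$ points, and none has fewer. Thus $\cD(n)$ is eventually equal to a set $\cA$ of $\kappa$ points. The identity $\cD(n+1)\circ\theta=F(\cD(n),Z_1)$ gives $\cA_1=F(\cA_0,Z_1)$. The map is a bijection because the cardinalities agree.

Take $j\ge1$ with $\cD(j)=\cA$. If $n\ge2j$ and $L_{-n}(x)\le\delta n/2$, then $X_{-j}^{(-n)}(x)\in\cB_{-j}$ by \eqref{absorb}. This proves \eqref{back}.

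Now take a deterministic $j$ with $\PROB\{\cD(j)=\cA\}>0$. By Birkhoff's theorem, for all large $n$ there is a $t\in[n/2+j,n]$ with $X_t^{(t-j)}(\cB_{t-j})=\cA_t$. If $L_0(x)\le\delta n/2$, then $X_{t-j}(x)\in\cB_{t-j}$. Hence $X_t(x)\in\cA_t$, and \eqref{forw} follows.
\end{proof}

\begin{corollary}\label{iff}
The iteration couples in linear time if and only if it is fluid stable and $\kappa=1$. In this case $V^*=X_0^{(-n)}(o)$ for all large $n$, so $V^*$ is $\cF_0$-measurable.
\end{corollary}

\begin{proof}
If the iteration is fluid stable and $\kappa=1$, let $V^*$ be the only point of $\cA$. Conversely, assume (I) and (II). For all large $m$, the stationary sequence $L_m(V^*\circ\theta^m)$ bounds $L_m(X_m(x))$ for $L_0(x)\le\delta m$. The proof of (v)$\Rightarrow$(i) applies with this sequence in place of $R_m$, so the iteration is fluid stable. By (II), $X_m(\cB)$ is a single point for all large $m$, so $\kappa=1$.
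\end{proof}

\begin{remark}
In Theorem \ref{attr}, choose $V$ uniformly from $\cA$, given the driving sequence. Then $(X_n(V),Z_n)$ is stationary, so a weak stationary solution exists. By Birkhoff's theorem and \eqref{forw}, for each bounded measurable function the time averages a.s.\ converge along all trajectories of finite size.

The case $\kappa>1$ occurs even for monotone maps, as $F(x,z)=\min(x,1)$ on $\N=\{0,1,\dots\}$ shows. On $\R_+$ the same map shows that the hypotheses of Proposition 2 in \cite{GLR} do not suffice for the uniqueness asserted there.
\end{remark}

\begin{remark}
For Markov chains it is enough that the fluid limits drain in the mean. For ergodic driving sequences this is false, even when $F$ is monotone.

For $j\ge0$, let $Y^j$ be independent, stationary, irreducible and aperiodic birth--death chains on $I_j=\{2^{j^2},\dots,2^{(j+1)^2}\}$, with stationary probabilities $1/(H_jy)$, $y\in I_j$. Here $H_j=\sum_{y\in I_j}1/y\to\infty$. The sequence $Z_n=(Y_n^0,Y_n^1,\dots)$ is mixing. For $x\in\N$, let $F(x,z)$ be the largest coordinate of $z$ not exceeding $x+1$, or $0$ if there is none. Then \eqref{growth} holds with $L(x)=x$ and $b=1$. For $n\ge1$ and $x\le\delta n$, the value $X_n(x)$ is either $0$ or a coordinate of $Z_n$ not exceeding $(1+\delta)n$. Hence, for every $\delta$,
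\[
\EXP\Bigl\{\sup_{x\le\delta n}X_n(x)\Bigr\}\le\sum_{y\le(1+\delta)n}\ \sum_{j:\,y\in I_j}\frac1{H_j}=o(n).
\]
On the other hand, once $X_n\ge Y_n^j$, this inequality persists. It holds for $j=0$ as soon as $Y^0_n=1$ with $n\ge1$, and $Y^j$ meets $Y^{j+1}$ infinitely often. Therefore $X_n(x)\ge X_n(0)\to\infty$ a.s., and there is no stationary solution.
\end{remark}

\section{Multiclass queueing networks}\label{sec3}

In this section $|\cdot|$ is the $\ell_1$-norm. The classes $1,\dots,d$ are partitioned into stations, and each station has one server of unit speed. The input is $Z_n=(\tau_n,\pi_n)$. Here $\tau_n>0$ is the time between arrivals $n-1$ and $n$. The itinerary $\pi_n$ of the $n$-th customer is a finite non-empty sequence of visits, each with a class and a positive service time.

We turn itineraries into service and routing sequences as Baccelli and Foss \cite{BF94} did for Jackson-type networks. Each visit issues a \emph{ticket} of its class. The ticket shows the service time and points to the class of the next visit, or to the exit. When a customer arrives, its tickets are appended, in order, to the lists of pending tickets of their classes, and the customer joins the first class of its itinerary. The first customer in a class uses the first ticket on that list. It receives the indicated amount of service and moves as the ticket directs, and the ticket is then removed.

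Two familiar models are included. If the routes are fixed and every stage of a route is a separate class, then in a network started empty every customer uses its own service times. If the itineraries are generated by Markov routing with independent class-dependent service times, then the lists are independent i.i.d.\ sequences, as in \cite{Dai}. For other inputs, it is part of the model that tickets are attached to classes.

The discipline is described by a \emph{configuration}, which ranges over a countable set and is updated by a fixed rule at arrivals and service completions. Simultaneous events are handled in a fixed order. The configuration determines the queue length vector $Q$, and also how each server splits its capacity among the first customers of its classes. We assume that a server works at full speed whenever its station is non-empty, and that only one configuration has $Q=0$. Examples are first-in-first-out (FIFO), static priorities, and head-of-the-line proportional processor sharing (HLPPS).

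A \emph{state} consists of a configuration and finite lists of pending tickets, with their remaining service times, such that the list lengths $U_l$ satisfy
\begin{equation}\label{bal}
U_l=Q_l+\#\{\mbox{pending tickets pointing to }l\},\qquad l=1,\dots,d.
\end{equation}
Arrivals and completions preserve \eqref{bal}, so a ticket is always available when needed. The state $X_n$ just after the $n$-th arrival satisfies a recursion \eqref{rec}.

Call a state \emph{regular at time $n$} if each list is a final segment of the tickets of its class issued by the customers $j\le n$, where the first ticket may be partly served. Let $L_n(x)=|U|$ if $x$ is regular at time $n$, and $L_n(x)=\infty$ otherwise. Regularity is preserved by the dynamics. Thus \eqref{growth} holds, with $b_n$ the length of $\pi_n$ and $o$ the empty state.

Let $\nu_{n,k}$ be the number of class $k$ tickets in $\pi_n$, let $\sigma_{n,k}$ be their total service time, and let $\nu_{n,kl}$ be the number of them pointing to $l$. Let $e_{n,k}$ be the indicator that $\pi_n$ starts in class $k$. We collect $\tau_n$ and all these numbers in a vector $g_n$. Throughout the section, we assume that $\{Z_n\}$ is stationary and ergodic, that $\bar g=\EXP\{g_1\}$ is finite, and that $\EXP\{\nu_{1,k}\}>0$ for all $k$. Put
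\[
\alpha_k=\frac{\EXP\{e_{1,k}\}}{\EXP\{\tau_1\}},\qquad
m_k=\frac{\EXP\{\sigma_{1,k}\}}{\EXP\{\nu_{1,k}\}},\qquad
P_{kl}=\frac{\EXP\{\nu_{1,kl}\}}{\EXP\{\nu_{1,k}\}}.
\]
Since itineraries are finite, the substochastic matrix $P$ has no closed set of classes. Hence $I-P^{\top}$ is invertible. Counting visits gives
\begin{equation}\label{traffic}
(I-P^{\top})^{-1}\alpha=\bigl(\EXP\{\nu_{1,k}\}/\EXP\{\tau_1\}\bigr)_{k\le d}.
\end{equation}

For uniqueness we use the following condition.
\begin{itemize}
\item[(G)] With positive probability, the conditional distribution of $\tau_1$ given $\cF_0$ has unbounded support.
\end{itemize}

\begin{prop}\label{gap}
Under (G), the network couples in linear time if and only if it is fluid stable.
\end{prop}

\begin{proof}
We first show that a regular state with $Q=0$ has no pending tickets. Otherwise, consider the pending ticket that was issued last. Suppose that it points to a class $l$. By \eqref{bal}, list $l$ is non-empty. Being a final segment, it contains the most recently issued class $l$ ticket. That ticket was issued later than the one considered, which is impossible. So the ticket points to the exit. Summing \eqref{bal} over $l$ shows that $|Q|$ is the number of pending exit tickets. Thus $Q\ne0$, a contradiction.

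Now let the network be fluid stable. Let $w$ be the sum, over all classes, of the service times of the last $\lfloor R\rfloor$ tickets issued by the customers $j\le0$. It is finite and $\cF_0$-measurable, and it bounds the pending work of each state in $\cB$. Between arrivals, the pending work decreases at rate at least one while $Q\neq0$. On the event $\{\tau_1>w\}$, all states of $\cB$ therefore become empty before the next arrival. This event has positive probability by (G), so $\kappa=1$. Corollary \ref{iff} completes the proof.
\end{proof}

Next we recall the fluid model, which is deterministic. Consider a run of the network from an arbitrary state under an arbitrary input. Let $E_k(t)$ be the number of external arrivals to class $k$ in $(0,t]$. List the class $k$ tickets in their order of use, starting with those pending at time $0$. Let $S_k(j)$ be the total remaining service time of the first $j$ of them, and let $\Phi_{kl}(j)$ be the number of those pointing to $l$. Consider sequences of runs, indexed by $i$, and numbers $r_i\to\infty$ such that $|Q^i(0)|\le r_i$ and, for all $t\ge0$,
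\begin{equation}\label{prim}
\frac{E^i_k(r_it)}{r_i}\to\alpha_kt,\qquad
\frac{S^i_k(\lfloor r_it\rfloor)}{r_i}\to m_kt,\qquad
\frac{\Phi^i_{kl}(\lfloor r_it\rfloor)}{r_i}\to P_{kl}t.
\end{equation}
Our hypothesis depends only on the discipline and on $(\alpha,m,P)$.
\begin{itemize}
\item[(F)] There is a $T>0$ such that $Q^i(r_iT)/r_i\to0$ for every such sequence.
\end{itemize}

Condition (F) follows from the stability of the usual fluid model, by the standard compactness argument (see \cite{Dai} and Chapter 4 of \cite{Bra08}). We recall it, to make clear that it uses nothing but \eqref{prim}. Let $Y_k(t)$ be the service received by class $k$ up to time $t$, and $D_k(t)$ the number of its completions. Then
\begin{gather}
S_k(D_k(t))\le Y_k(t)<S_k(D_k(t)+1),\label{dyn1}\\
Q_l(t)=Q_l(0)+E_l(t)+\sum_k\Phi_{kl}(D_k(t))-D_l(t).\label{dyn2}
\end{gather}
The functions $Y_k$ are $1$-Lipschitz, and by monotonicity the limits in \eqref{prim} are locally uniform. So every subsequence has a further subsequence along which the rescaled $(Y,D,Q)$ converges locally uniformly to a Lipschitz limit, with
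\[
\bar Y_k=m_k\bar D_k,\qquad \bar Q(t)=\bar Q(0)+\alpha t-(I-P^{\top})\bar D(t).
\]
The rules of the discipline pass to the limit as follows.
\begin{itemize}
\item If a station $s$ holds fluid at time $t$, then it is non-empty near that time in the approximating runs. So $\sum_{k\in s}\bar Y_k'(t)=1$.
\item Under preemptive priorities, the same holds for the set of classes of $s$ with at least a given priority.
\item Under HLPPS, $\bar Y_k'=\bar Q_k/\sum_{l\in s}\bar Q_l$ for $k\in s$, wherever the denominator is positive.
\item Under FIFO, $D_k(t+w_s(t))=D_k(t)+Q_k(t)$ for $k\in s$, where
\[
w_s(t)=\sum_{l\in s}\{S_l(D_l(t)+Q_l(t))-Y_l(t)\}.
\]
The limit satisfies the same identity with $\bar w_s=\sum_{l\in s}m_l\bar Q_l$.
\end{itemize}
These are the fluid model equations. The model is called stable if, for some $T$, all solutions with $|\bar Q(0)|\le1$ vanish on $[T,\infty)$. This implies (F).

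Let $G(j)$, $j\in\Z$, be defined by $G(0)=0$ and $G(j)-G(j-1)=g_j$.

\begin{theorem}\label{net}
Assume (F). Then the network is fluid stable. Moreover, there are constants $C,\eta>0$, depending only on the network, its discipline and $\bar g$, for which the following hold with the a.s.\ finite random variable
\[
M=\sup_{j\in\Z}\{|G(j)-j\bar g|-\eta|j|\}.
\]
\begin{itemize}
\item[(a)] Almost surely, for every initial state $x$, the number of customers in $X_n(x)$ is at most $C(1+M_n)$ for all large $n$. For the empty initial state this holds for all $n\ge0$.
\item[(b)] Under (G), there is an $\cF_0$-measurable $V^*$ such that $\{X_n(V^*)\}$ is stationary and ergodic and, a.s., for every initial state $x$ we have $X_n(x)=X_n(V^*)$ for all large $n$. This is the only stationary solution, and $V^*$ contains at most $C(1+M)$ customers.
\item[(c)] Suppose that all interarrival and service times are integers, that each server serves one customer at a time, and that finitely many configurations correspond to each $Q$. Restrict the states to those with integer remaining service times. Then $\kappa<\infty$, even without (G), and every trajectory enters the attractor of Theorem \ref{attr}.
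\end{itemize}
\end{theorem}

The proof uses a deterministic lemma. We consider only inputs whose arrival times are unbounded and in which each class receives infinitely many tickets, in both directions of time. Almost every input is of this kind.

\begin{lemma}\label{halve}
Assume (F) and put $\delta_0=\EXP\{\tau_1\}/(2T)$. There are $\eta_0\in(0,1)$ and $n_0\ge1$ with the following property. If $n\ge n_0$ and an input satisfies
\begin{equation}\label{dev}
|G(j)-j\bar g|\le\eta_0n\quad\mbox{for }|j|\le n/\eta_0,
\end{equation}
then $L_0(x)\le\delta_0n$ implies $L_n(X_n(x))\le\delta_0n/3$.
\end{lemma}

\begin{proof}
Suppose not. Then there are inputs and integers $n_i\to\infty$ satisfying \eqref{dev} with $\eta_0=1/i$, and states $x_i$ with $L_0(x_i)\le\delta_0n_i$ and $L_{n_i}(X_{n_i}(x_i))>\delta_0n_i/3$. We suppress the index $i$ on the inputs.

Number the class $k$ tickets by consecutive integers, so that those issued by the customers $j\le0$ get the numbers $\le0$. Let $\tilde S_k$ and $\tilde\Phi_{kl}$ be the two-sided partial sums, in this numbering, of their service times and of the indicators of pointing to $l$. Let $N_k(j)$ be the coordinate of $G(j)$ that counts class $k$ tickets. Then $\tilde S_k(N_k(j))$ and $\tilde\Phi_{kl}(N_k(j))$ are also coordinates of $G(j)$. All these functions are non-decreasing, and $\EXP\{\nu_{1,k}\}>0$. Therefore \eqref{dev} gives
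\begin{equation}\label{two}
\tilde S_k(\lfloor n_iu\rfloor)/n_i\to m_ku,\qquad \tilde\Phi_{kl}(\lfloor n_iu\rfloor)/n_i\to P_{kl}u,
\end{equation}
locally uniformly in $u\in\R$. In the same way, $E_k(n_it)/n_i\to\alpha_kt$.

Since $x_i$ is regular, the run from $x_i$ uses the class $k$ tickets consecutively, starting from a number in $[1-\delta_0n_i,1]$. By \eqref{two}, the part of the first ticket that is already served is $o(n_i)$. Hence \eqref{prim} holds for any $r_i$ such that $r_i/n_i$ has a positive finite limit. Take
\[
r_i=(\tau_1+\dots+\tau_{n_i})/T.
\]
Then $r_i/n_i\to2\delta_0$, so $|Q^i(0)|\le r_i$ for large $i$. By (F), the queue length vector $Q$ of the state $X_{n_i}(x_i)$ is $o(n_i)$.

In this state, the pending tickets of each class have consecutive numbers of order $O(n_i)$. Thus \eqref{bal} and \eqref{two} give $U=Q+P^{\top}U+o(n_i)$. As $I-P^{\top}$ is invertible, $|U|=o(n_i)$, a contradiction.
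\end{proof}

\begin{proof}[Proof of Theorem \ref{net}.]
Put $\eta=\eta_0^2/14$. Birkhoff's theorem shows that $M<\infty$ a.s. Put $n_1=\max(n_0,4M/\eta_0)$. We bound the negative iteration by repeatedly halving the time that remains until $0$.

Let $s$ be an integer with $n=\lfloor s/2\rfloor\ge n_1$, so that $s\le3n$. For $|j|\le n/\eta_0$,
\[
|G(j-s)-G(-s)-j\bar g|\le2M+\eta(|j|+2s)\le2M+7\eta n/\eta_0\le\eta_0n.
\]
So Lemma \ref{halve} applies to the input seen from time $-s$. If the size at time $-s$ is at most $\delta_0s/3$, then it is at most $\delta_0 n$. The size at time $-s'$, where $s'=s-n$, is therefore at most $\delta_0n/3\le\delta_0s'/3$.

Start at any negative time $-s$ with size at most $\delta_0s/3$, and repeat this step as long as possible. We reach a time $-s$ with $s<2n_1+2$ at which the size is at most $\delta_0s/3$. By \eqref{growth}, the size at time $0$ is then at most
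\[
\delta_0s/3+|G(-s)|\le M+(\delta_0/3+|\bar g|+\eta)s\le C(1+M).
\]
Thus $R\le C(1+M)$ for every $\delta\le\delta_0/3$, and the network is fluid stable by Theorem \ref{main}.

Next we show that every trajectory becomes regular. Fix an input with $G(j)/j\to\bar g$ and an arbitrary initial state. The finitely many initial tickets do not affect limits, so this single run satisfies \eqref{prim} along any $r_i\to\infty$. By (F), $Q(t)/t\to0$. By \eqref{dyn1}, $D(t)=O(t)$, and then \eqref{dyn2} gives
\[
(I-P^{\top})D(t)=\alpha t+o(t).
\]
By \eqref{traffic}, $D_k(t)\to\infty$ for each $k$. So the initial tickets are used up in finite time. From then on the state is regular and has finite size.

Now (a) follows from \eqref{absorb} and $|Q|\le|U|$. Proposition \ref{gap} and Corollary \ref{iff}, applied from a time at which the trajectory is regular, give the coupling in (b). They also give $L_0(V^*)\le R$. If $(X_n',Z_n)$ is any stationary solution, then
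\[
\PROB\{X_0'\ne V^*\}=\PROB\{X_n'\ne V^*\circ\theta^n\}\to0,
\]
which proves uniqueness. Under the assumptions of (c), all events occur at integer times, and there are finitely many regular states with at most $r$ pending tickets. Hence Theorem \ref{attr} applies.
\end{proof}

For several disciplines, the fluid model is known to be stable whenever every station has traffic intensity below one. This was proved for FIFO with equal mean service times at each station by Bramson \cite{Bra96a}, and for HLPPS by Bramson \cite{Bra96b}. Dai and Weiss \cite{DW} proved it for re-entrant lines under first-buffer-first-served and last-buffer-first-served priorities. We obtain the following network version of Loynes's theorem.

\begin{corollary}
Suppose that the discipline is HLPPS, or that it is FIFO and $m_k$ is constant on each station, or that the network is a re-entrant line with preemptive first-buffer-first-served or last-buffer-first-served priorities. If
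\[
\sum_{k\in s}\EXP\{\sigma_{1,k}\}<\EXP\{\tau_1\}\quad\mbox{for every station }s,
\]
then the conclusions of Theorem \ref{net} hold.\hfill$\Box$
\end{corollary}

\begin{remark}
Treating the coordinates, the signs and the two directions of time separately, we can bound $M$ by a finite sum of stationary waiting times of stable single-server queues. So tail estimates for single queues with dependent input carry over to the network. If the $g_n$ are i.i.d.\ with a finite moment of order $p+1$, then $\EXP\{M^p\}<\infty$ by Kiefer and Wolfowitz \cite{KiWo}. This agrees with the moment bounds of Dai and Meyn \cite{DM}.

The explicit bound uses the deterministic condition (F). Gamarnik and Meyn \cite{GM} showed that stable stochastic fluid limits alone do not give exponential tails. We also do not claim that stability of the fluid model is necessary, cf.\ Bramson \cite{Bra99}. The converse in Proposition \ref{gap} concerns the almost sure fluid limits of the given input.
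\end{remark}

\section{Max-weight scheduling}\label{sec4}

Condition (iii) of Theorem \ref{main} yields a Foster criterion in which the drift is an unconditional expectation, so that only the law of $Z_1$ matters. In this section $|\cdot|$ is the Euclidean norm. The state space is an unbounded Borel subset of $\R^d$ containing $0$, and $\Sigma$ is the closure of the set of directions $x/|x|$ of its non-zero points.

\begin{prop}\label{foster}
Let $\{Z_n\}$ be stationary and ergodic, and suppose that $|F(x,z)-x|\le\beta(z)$ with $\EXP\{\beta(Z_1)\}<\infty$. Let $L\ge0$ be a non-random Lipschitz function with $L(0)=0$. Suppose that, for every $z$,
\[
\limsup_{|x|\to\infty}\{L(F(x,z))-L(x)-h(x/|x|,z)\}\le0,
\]
where $h$ is measurable, $h(\cdot,z)$ is continuous on $\Sigma$, and $\EXP\{\sup_u|h(u,Z_1)|\}<\infty$. If $\EXP\{h(u,Z_1)\}<0$ for all $u\in\Sigma$, then the iteration is fluid stable.
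\end{prop}

\begin{proof}
Clearly \eqref{growth} holds. By continuity and compactness, $\EXP\{h(u,Z_1)\}\le-3\varepsilon$ on $\Sigma$ for some $\varepsilon>0$. By the ergodic theorem in the separable Banach space $C(\Sigma)$, a.s.\ there is an $n\ge1$ with
\[
\sum_{j=1}^nh(u,Z_j)\le-2\varepsilon n\quad\mbox{for all }u\in\Sigma.
\]
Keep this $n$ fixed and let $|x|\to\infty$. For $j\le n$, the differences $X_j(x)-x$ stay bounded, so the directions of $X_j(x)$ and $x$ differ by $o(1)$. Therefore
\[
L(X_n(x))-L(x)\le\sum_{j=1}^nh(x/|x|,Z_j)+o(1)\le-\varepsilon n
\]
for large $|x|$. Since $L(x)\to\infty$ forces $|x|\to\infty$, this is condition (iii).
\end{proof}

Consider $d$ queues in slotted time. In slot $n$, the arrivals are $N_n\in\N^d$, and the available service vectors form a non-empty finite set $\cS_n\subset\N^d$. The max-weight rule of Tassiulas and Ephremides \cite{TE} is
\[
X_{n+1}=(X_n-s)^++N_{n+1},\quad\mbox{where $s\in\cS_{n+1}$ maximizes }\langle X_n,s\rangle,
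\]
and ties are broken by a fixed rule. For a non-random set of service vectors, Sharifnassab, Tsitsiklis and Golestani \cite{STG} bounded the distance of this process from its fluid path by the fluctuations of the arrivals. Here the service sets are random too, and they may depend on the arrivals.

\begin{corollary}
Let $Z_n=(N_n,\cS_n)$ be stationary and ergodic, with $|N_1|$ and $\max_{s\in\cS_1}|s|$ integrable. If
\begin{equation}\label{cap}
\langle u,\EXP\{N_1\}\rangle<\EXP\Bigl\{\max_{s\in\cS_1}\langle u,s\rangle\Bigr\}\quad\mbox{for all non-zero }u\in\R_+^d,
\end{equation}
then the iteration on $\N^d$ is fluid stable for $L(x)=|x|$, and $\kappa<\infty$.
\end{corollary}

\begin{proof}
For $z=(N,\cS)$ and the chosen $s$ we have
\[
|F(x,z)|^2\le|x|^2+2\langle x,N-s\rangle+|N|^2+|s|^2.
\]
Since $|F|-|x|\le(|F|^2-|x|^2)/(2|x|)$, Proposition \ref{foster} applies with $h(u,z)=\langle u,N\rangle-\max_{s\in\cS}\langle u,s\rangle$. The balls are finite.
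\end{proof}

Condition \eqref{cap} is sharp up to the case of equality. If the strict reverse inequality holds for some $u$, then Birkhoff's theorem gives $\langle u,X_n\rangle\to\infty$ under every scheduling rule.

\section{Multi-type Galton--Watson process with feedback}\label{sec5}

Consider the process of row vectors in $\N^d$ given by
\[
X_n=\sum_{i=1}^d\sum_{j=1}^{X_{n-1,i}}\bA_{n,j,i}+\bB_n,
\]
where $\bA_{n,j,i}$ is the offspring of the $j$-th individual of type $i$, and $\bB_n$ is the immigration. As in \cite{GLR}, the sequence $Z_n=((\bA_{n,j,i})_{j,i},\bB_n)$ is assumed to be stationary and ergodic. Thus the offspring laws may react to earlier births, which is not the case in an exogenous environment, as in Key \cite{Key}.

We assume, in addition, that given $\cF_0$ the vectors $\bA_{1,j,i}$ are independent, with a law that does not depend on $j$. Let $\Lambda_1$ be the matrix with rows $\EXP\{\bA_{1,1,i}\mid\cF_0\}$. We use the $\ell_1$-norm for vectors and the maximal row sum for matrices. In \cite{GLR} the norm of $\Lambda_1$ is required to be at most a constant smaller than one, and the question is raised whether a spectral condition would do. If $\EXP\{\log^+\|\Lambda_1\|\}<\infty$, then the Lyapunov exponent
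\[
\gamma=\lim_n\frac1n\log\|\Lambda_1\cdots\Lambda_n\|\in[-\infty,\infty)
\]
exists a.s.\ and is constant, see Furstenberg and Kesten \cite{FuKe}.

\begin{prop}
Suppose that $\EXP\{\log^+\|\Lambda_1\|\}<\infty$, $\EXP\{\log^+|\bB_1|\}<\infty$ and $\gamma<0$. Then the process is fluid stable for $L(x)=\log(1+|x|)$, and $\kappa<\infty$. If, moreover, $\PROB\{\bA_{1,1,i}=0\mid\cF_0\}>0$ a.s.\ for each $i$, then it is strongly stable.
\end{prop}

\begin{proof}
Put
\[
\Gamma=\max_i\sup_{J\ge1}\frac1J\sum_{j=1}^J|\bA_{1,j,i}|.
\]
The maximal inequality, applied conditionally on $\cF_0$, gives $\PROB\{\Gamma>t(1+\|\Lambda_1\|)\}\le d/t$. Hence $\log^+\Gamma$ is integrable, and \eqref{growth} holds with $b_1=\log(1+\Gamma+|\bB_1|)$.

By the conditional strong law of large numbers, a.s.\ $F(x,Z_n)=x\Lambda_n+o(|x|)$ as $|x|\to\infty$, for each $n$. By induction,
\[
X_n(x)=x\Lambda_1\cdots\Lambda_n+o(|x|)
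\]
for each fixed $n$. Take $\varepsilon>0$ with $\gamma<-2\varepsilon$. Almost surely, $\|\Lambda_1\cdots\Lambda_n\|\le e^{-2\varepsilon n}$ for some $n\ge1$. For this $n$ and large $|x|$, we get $L(X_n(x))\le L(x)-\varepsilon n$. This is condition (iii), and the balls are finite.

Under the last assumption, since $R$ is $\cF_0$-measurable, with positive probability the first $\lfloor e^R\rfloor$ individuals of each type are childless. On this event $X_1(\cB)=\{\bB_1\}$, so $\kappa=1$ and Corollary \ref{iff} applies.
\end{proof}

\begin{remark}
A spectral condition alone does not imply strong stability. Let $d=2$ and $\bB_n=0$, and let $\zeta_{n,j}$ be independent and uniform on $\{1,2\}$. With ${\bf e}_1,{\bf e}_2$ the unit vectors, put
\[
\bA_{n,j,i}=\begin{cases}{\bf e}_{\zeta_{n,j}}&\mbox{if }i=\zeta_{n-1,1},\\0&\mbox{otherwise}.\end{cases}
\]
Each $\Lambda_n$ has one row $(1/2,1/2)$ and one zero row. So its spectral radius is $1/2$, and $\gamma=-\log2$. Nevertheless, both $X_n=0$ and $X_n={\bf e}_{\zeta_{n,1}}$ are stationary solutions.
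\end{remark}

\end{document}
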